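# Reducing the Items of an IRT Model Once: Coresets of Size $\tilde\Theta(n^{4/3}/\varepsilon^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item Response Theory (IRT) models are fitted to the answers of $n$ examinees on $m$ items. Known coresets for these models approximate one step of an alternating optimization. They are rebuilt in every iteration and need an assumption on the data. We determine how far the items can be reduced *once*, before any parameter is estimated. For the 2PL and 3PL models, every response matrix has a weighted subset of $\tilde O(n^{4/3}/\varepsilon^2)$ items that preserves the profile log-likelihood of every ability vector up to a factor $1\pm\varepsilon$. Such a subset can be found in nearly linear time. We construct matrices that require this size, up to logarithmic factors, for all $n^{-1/2}\le\varepsilon\le 1/100$.

## 1 INTRODUCTION

Item Response Theory explains the answers of $n$ *examinees* to $m$ *items* by one ability per examinee and a few characteristics per item. In educational testing, $n$ is the large dimension. In the evaluation of machine learning models the proportions are reversed. The data of Yao et al. (2026), for instance, cover 18 language models and more than 61 000 prompts.

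Frick, Krivošija and Munteanu (2024) introduced *coresets*, small weighted subsets of the data, for the two and three parameter logistic models (2PL and 3PL). Their algorithm alternates between abilities and item characteristics, and replaces the frozen side by a coreset. This coreset depends on the current estimates, its size depends on a complexity parameter $\mu$, and its guarantee concerns a single step. In their Appendix D they argue that a single reduction, as known for $k$-means, is out of reach because the output must list the parameters of all items and examinees.

For the items, this obstacle can be avoided. Once the abilities are known, each item can be fitted separately in one final pass. It therefore suffices to preserve the *profile likelihood*, which gives each ability vector the likelihood of its best item characteristics. We ask how many items this takes.

### 1.1 Our Contributions

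We answer the question up to logarithmic factors.

1. We construct response matrices for which $\tilde\Omega(n^{4/3}/\varepsilon^2)$ items are necessary, in both the 2PL and the 3PL model. Summaries of any other kind need as many bits.
2. We show that $\tilde O(n^{4/3}/\varepsilon^2)$ items always suffice in both models. The bound is independent of $m$ and $\mu$, and the construction does not fit a model.
3. We deduce a guarantee for the whole joint maximum likelihood problem.

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log(n/\varepsilon)$. To our knowledge, the only previous bound for this problem was the trivial $\min\{m,2^n\}$.

### 1.2 Related Work

**Coresets for IRT and Logistic Regression.** Munteanu et al. (2018) introduced $\mu$ to obtain coresets for logistic regression in $d$ dimensions, and Munteanu and Omlor (2024) reduced their size to about $\mu d/\varepsilon^2$. These results apply to a 2PL step with frozen parameters. They can be much smaller than our coresets, but they give no guarantee once the frozen parameters change. For a 3PL step, Frick et al. (2024, Theorem 3.3) keep about $\mu^2\sqrt m/\varepsilon^2$ items, assuming that $\mu$ is bounded separately on the correct and the incorrect answers. As stated, this assumption cannot hold for positive discriminations, since the rows of one class then lie in an open halfplane. We do not use these results.

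**Benchmark Compression and Column Sampling.** Maia Polo et al. (2024) and Kipnis et al. (2025) select items from a fitted IRT model and validate the selection empirically. Their aim is to score new examinees, whereas our guarantee concerns the given ones. The squared loss analogue of our problem is projection-cost preservation, where the number of sampled columns is independent of both matrix dimensions (Cohen et al., 2015). Our lower bound excludes this for the logistic models.

**Sparsification Techniques.** Our algorithm follows the pattern of Koutis and Xu (2016), who keep a set of important elements, halve the rest, and repeat. From Oko et al. (2023) we take the idea of charging the description of a query to disjoint bundles of kept elements in a chaining argument. We also use Maurey's empirical method (Pisier, 1981). The factor $\varepsilon^{-2}$ in our lower bound comes from cuts in graphs of degree $\varepsilon^{-2}$, as in Andoni et al. (2016).

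## 2 PRELIMINARIES

**IRT Models.** The data are $Y=(y_{ij})\in\{0,1\}^{m\times n}$, where $y_{ij}=1$ if examinee $j$ solved item $i$. We call $j$ a *one* or a *zero* of item $i$ accordingly. A *curve* $\alpha=(a,b,c)$ has the logit $z(t)=at-b$ and gives an examinee of ability $t$ the success probability
$$p(t)=c+\frac{1-c}{1+e^{-z(t)}}.$$
As in Frick et al. (2024), $a>0$ and $b\in\mathbb R$, with $c=0$ in the 2PL model and $c\in[0,1/2)$ in the 3PL model. The losses of a zero and of a one are
$$\ell_0(z)=\ln(1+e^z)-\ln(1-c),\qquad \ell_1(z)=-\ln\Big(c+\frac{1-c}{1+e^{-z}}\Big).$$
For abilities $\theta\in\mathbb R^n$ let
$$L_i(\alpha,\theta)=\sum_{j}\ell_{y_{ij}}(z(\theta_j)),\qquad g_i(\theta)=\inf_\alpha L_i(\alpha,\theta),\qquad F(\theta)=\sum_i g_i(\theta).$$
We call $g_i$ the *cost* of item $i$. The function $F$ is the negative profile log-likelihood, and $\inf_\theta F(\theta)$ is the optimum of the joint maximum likelihood problem.

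**Item Coresets.** A *$(1+\varepsilon)$-item coreset* is a vector $\omega\in\mathbb R^m_{\ge0}$ such that
$$\forall\theta\in\mathbb R^n:\quad\Big|\sum_i\omega_ig_i(\theta)-F(\theta)\Big|\le\varepsilon F(\theta).$$
Its size is the number of nonzero weights.

The 1PL model, where $a=1$ and $c=0$, is easy. Let $k_i$ be the number of zeros of item $i$. In that model $g_i(\theta)+\sum_jy_{ij}\theta_j$ depends only on $k_i$ and $\theta$. Hence $g_i$ is linear in $2n+1$ features of the item, and Carathéodory's theorem gives an exact coreset of size $2n+1$.

**Reference Ranks.** Given $\theta$, let $\pi_j$ be the rank of $\theta_j$ in increasing order, with ties broken arbitrarily. The number
$$u_i=|\{j:y_{ij}\ne\mathbf 1[\pi_j>k_i]\}|$$
counts the deviations of item $i$ from a perfect scale in the sense of Guttman (1944). We need a counterpart that does not depend on $\theta$. Let
$$\operatorname{err}_j(x)=|\{i:y_{ij}\ne\mathbf 1[x>k_i]\}|,$$
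and let the *reference rank* $\rho_j$ minimize $\operatorname{err}_j$ over $[n]$. These ranks need not be distinct. Put
$$r_i=|\{j:y_{ij}\ne\mathbf 1[\rho_j>k_i]\}|.$$
The items with $r_i=0$ have at most $n+1$ distinct rows.

Lemma A.1 shows that $g_i\le n$ and $2F\ge\sum_ir_i$. It follows that the total sensitivity $\sum_i\sup_\theta g_i/F$ of Langberg and Schulman (2010) is $O(n)$. Sensitivity sampling gives coresets of size $\tilde O(n^2/\varepsilon^2)$, see Lemma A.3. The true exponent lies strictly between these two.

## 3 ITEM CORESETS FOR IRT MODELS

### 3.1 2PL Models

We first explain where the exponent comes from. Arrange half of the examinees in about $K$ groups of size $q\approx n/K$, and put the others in a top group. Each item separates two consecutive groups, except that two members of the top group fail it.

Consider abilities that space the groups evenly, with one narrow gap, and that move a set $T$ of top examinees further up. An item at the narrow gap needs a steep curve. If a member of $T$ failed the item, a steep curve is too expensive. The two adjacent groups then cannot be separated, and the item costs about $q$. An item at any other gap costs only $\tilde O(K)$, because $T$ is $\tilde O(K)$ gap lengths away.

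The narrow gap thus outweighs all other gaps together as soon as $q\gg K^2$, which permits $K\approx n^{1/3}$. Each gap then stores the cuts of its own graph with about $n/\varepsilon^2$ edges.

**Theorem 3.1.** *Let $n$ be sufficiently large and $n^{-1/2}\le\varepsilon\le1/100$. There is a response matrix with $n$ examinees and*
$$m=\Theta\Big(\frac{n^{4/3}}{\varepsilon^2\log^{2/3}n}\Big)$$
*items for which every $(1+\varepsilon)$-item coreset in the 2PL model has size at least $3m/4$. Any encoding from which $F(\theta)$ can be recovered within $1\pm\varepsilon$ for all $\theta$ needs $\Omega(m)$ bits on some subset of these items.*

The upper bound shows that every input obeys the same tradeoff. To control costs up to an additive error of about $w$, we sort the items into $n/w$ blocks according to $k_i$. Within a block, the cost essentially depends on how far the examinees who answered unexpectedly lie from the threshold.

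For each examinee we keep $\tilde O(n^{1/3}/\varepsilon^2)$ items answered unexpectedly, taken from the blocks closest to the reference rank. In these blocks, the kept items pay for the examinee's influence. More distant blocks exist only if $w\le n^{2/3}$, and there are two cases for them. Either the examinee's ability can be replaced by a prescribed order statistic of $\theta$, or the thresholds of about $n^{1/3}$ intermediate blocks are crowded together. In the second case the kept items of those blocks cost about $\min\{w,n^{1/3}\}$ each, which pays for describing the ability explicitly.

**Theorem 3.2.** *Let $Y\in\{0,1\}^{m\times n}$ and $\varepsilon\in(0,1/2)$. In the 2PL model, $Y$ has a $(1+\varepsilon)$-item coreset of size*
$$O\Big(\frac{n^{4/3}}{\varepsilon^2}\log^{15}\frac n\varepsilon\Big).$$
*It can be found with probability at least $2/3$ in time $O(mn\log^2(n/\varepsilon))$.*

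### 3.2 3PL Models

With a guessing parameter, fitting even one item is a non-convex problem. Our arguments use neither convexity nor optimality conditions. They modify a given curve explicitly and compare losses.

In the lower bound, all unexpected answers are failures of strong examinees, which guessing cannot explain. In the upper bound, raising $c$ to $1/n$ costs $O(1)$ per item and caps the loss of each correct answer at $\ln n$. Only the distances of failing examinees then matter.

**Theorem 3.3.** *Theorems 3.1 and 3.2 hold in the 3PL model, with the same matrix and the same algorithm.*

Appendix A proves the three theorems together. Applying the coreset property twice gives the following guarantee for the joint problem.

**Corollary 3.4.** *In either model, let $\hat\theta$ be the abilities of a $\Gamma$-approximate solution to the weighted joint problem on a $(1+\varepsilon)$-item coreset. Then $F(\hat\theta)\le\Gamma\frac{1+\varepsilon}{1-\varepsilon}\inf_\theta F(\theta)$.*

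## 4 CONCLUSIONS

The items of a 2PL or 3PL model can be reduced once, for all ability vectors and with no assumption on the data. The worst-case size is $\tilde\Theta(n^{4/3}/\varepsilon^2)$, compared with $O(n)$ in the 1PL model.

These are worst-case results. We have not optimized the logarithmic factors, which are too large for direct use, and we report no experiments. The range $\varepsilon<n^{-1/2}$ remains open. So do the sizes for other link functions and for constrained item parameters, such as a positive lower bound on $c$.

## A OMITTED PROOFS

Statements apply to both models unless we say otherwise. All implied constants are absolute, and $C$ denotes a sufficiently large constant. We assume $n\ge3$. Allowing $a=0$ does not change $g_i$.

### A.1 Technical Details on the Profile Likelihood

The loss $\ell_0$ is increasing, $\ell_1$ is decreasing, and both are 1-Lipschitz. With $z_+=\max\{z,0\}$,
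$$z_+\le\ell_0(z)\le z_++2,\qquad \ell_0(z)\le\ell_0(-\infty)+e^z,\qquad 0\le\ell_1(z)\le\min\{\ln(1+e^{-z}),\ln(1/c)\}.\tag{1}$$

**Lemma A.1.** *For every $\theta$:*

*(i) $g_i=0$ or $1\le g_i\le n\ln2$, and $g_i\le1+(1+\ln n)\min\{k_i,n-k_i\}$;*

*(ii) $g_i\ge u_i/2$, and $2F\ge\sum_j\operatorname{err}_j(\pi_j)\ge\sum_ir_i$.*

*Proof.* The upper bounds follow from the constant logits $0$ and $\pm\ln n$ with $c=0$. If all zeros lie strictly below all ones, steep curves give $g_i=0$. Otherwise some one $j$ and some zero $j'$ have $\theta_j\le\theta_{j'}$. Such a pair has loss at least $\ln4$, since $p(\theta_j)(1-p(\theta_{j'}))\le1/4$.

There are $u_i/2$ ones of rank at most $k_i$ and equally many zeros of larger rank. Pairing them gives $g_i\ge u_i/2$. Finally,
$$\sum_iu_i=\sum_j\operatorname{err}_j(\pi_j)\ge\sum_j\operatorname{err}_j(\rho_j)=\sum_ir_i.\qquad\square$$

Abilities may live on many scales, so we discretize them by comparisons. For $P\ge2$, the *$P$-type* of $x\in\mathbb R^d$ lists the signs at $x$ of all linear forms with at most four nonzero coefficients, each an integer in $[-P,P]$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(2H+1)^d$ faces. Hence there are $\exp(O(d\ln(dP)))$ types.

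**Lemma A.2.** *For $\eta\in(0,1)$, the space $\mathbb R^n$ splits into $\exp(O(n\ln(n/\eta)))$ classes, on each of which every $g_i$ varies by at most $\eta$.*

*Proof.* Let $Z=\lceil4n/\eta\rceil$. Cut the line into closed cells at the multiples of $1/Z$ in $[-Z,Z]$. For fixed $c$, each of $\ell_0,\ell_1$ either varies by at most $\eta/n$ on a cell or exceeds $n$ throughout it. This follows from the Lipschitz property and (1), except for $\ell_1$ on $(-\infty,-Z]$. On that cell $p\in[c,c+e^{-Z}]$. If $c\le e^{-Z/2}$, then $\ell_1\ge Z/2-\ln2>n$. Otherwise $\ell_1$ varies by at most $e^{-Z/2}\le\eta/n$.

Prescribe a cell $[l_j,h_j]$ for each logit. Eliminating $b$ shows that the cells can be realized if and only if some $a\ge0$ satisfies
$$a(\theta_j-\theta_{j'})\le h_j-l_{j'}\quad\text{for all }j,j'.$$
This is decided by the signs of the differences $\theta_j-\theta_{j'}$ and by comparing the resulting bounds on $a$ in pairs. It therefore depends only on the $4Z^2$-type of $\theta$.

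If $\theta$ and $\theta'$ have the same type, a curve with loss at most $n$ at $\theta$ thus has a counterpart at $\theta'$ with the same $c$ and the same cells. The two losses differ by at most $\eta$. $\square$

**Lemma A.3.** *Let $N_0=\lceil Cn^2\varepsilon^{-2}\ln(n/\varepsilon)\rceil$. Merge identical items with $r_i=0$, adding their weights. Replace the $m'$ other items by $N_0$ independent uniform samples, each of weight $m'/N_0$. With probability at least $0.9$, the result is a $(1+\varepsilon/4)$-item coreset.*

*Proof.* Let $F'$ be the cost of the $m'$ items. Lemma A.1 gives $F'+m'\le3F$. For fixed $\theta$, the estimate of $F'$ is an unbiased sum of independent terms in $[0,nm'/N_0]$. By Bernstein's inequality, its error exceeds $\varepsilon(F'+m')/24$ with probability at most $2\exp(-\Omega(\varepsilon^2N_0/n))$.

Take a union bound over one point from each class of Lemma A.2, with $\eta=\varepsilon/100$. Within a class, both $F'$ and its estimate vary by at most $\eta m'$. The error is therefore at most $\varepsilon(F'+m')/12\le\varepsilon F/4$ everywhere. $\square$

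### A.2 The Lower Bound

**The matrix.** For an integer $K$ put $G=\lceil10^4K\ln n\rceil$ and $q=G^2$. Choose $K$ maximal with $(K+1)q\le n/2$, so that $K=\Theta((n/\ln^2n)^{1/3})$. Form groups $C_0,\dots,C_K$ of $q$ examinees each, and let $C_{K+1}$ contain the rest. Fix disjoint sets $U_1,U_2\subseteq C_{K+1}$ with
$$|U_1|=\lfloor n/8\rfloor,\qquad |U_2|=D=\lfloor(100\varepsilon)^{-2}\rfloor\le n/8.$$
There is one item for each $(s,j,j')\in[K]\times U_1\times U_2$. It is solved exactly by the examinees in $(C_s\cup\dots\cup C_{K+1})\setminus\{j,j'\}$. Thus $m=K|U_1|D$ has the claimed order.

**The queries.** Let $s_0\in[K]$, and let $T\subseteq C_{K+1}$ have size $|U_1|+|U_2|$. Give group $C_s$ the ability $\vartheta_s$, where $\vartheta_s-\vartheta_{s-1}$ equals $1$ for $s=s_0$ and $G$ otherwise. Then raise the abilities in $T$ by $30q$. Since $|T|$ is fixed, the cost of item $(s,j,j')$ has the form $\psi_{s_0,s}(|\{j,j'\}\cap T|)$.

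**Lemma A.4.** *If $s\ne s_0$, all three values of $\psi_{s_0,s}$ are at most $q/(50K)$. Moreover, $\psi_{s_0,s_0}(0)\le0.01q$, and $\psi_{s_0,s_0}(1)$ and $\psi_{s_0,s_0}(2)$ lie in $[1.28q,1.41q]$.*

*Proof.* We have $\vartheta_{K+1}-\vartheta_0\le2KG\le q$, so all abilities are within $31q$ of each other.

For the upper bounds, take $c=0$ and let the logit vanish midway between $\vartheta_{s-1}$ and $\vartheta_s$. First let $a=2\ln n/G$. Each of $j,j'$ has loss at most $1+62G\ln n$. Every other examinee has loss at most $\ln2$, and at most $1/n$ if it is at distance at least $G/2$ from the midpoint. For $s\ne s_0$ the total is at most
$$3+124G\ln n\le q/(50K).$$
For $s=s_0$ it is at most $2q\ln2+q/50\le1.41q$. If $s=s_0$ and $j,j'\notin T$, the slope $a=2\ln n$ gives a total of at most $3+8KG\ln n\le0.01q$.

For the lower bound, let $s=s_0$, suppose that $j$ or $j'$ lies in $T$, and take any 3PL curve. Pair the zeros in $C_{s-1}$ with the ones in $C_s$. There are three cases.

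- If $a\le1/10$, each pair has loss at least $\ln4-1/10>1.28$, because $\ell_0(z)+\ell_1(z)\ge\ln 4$ and $\ell_1$ is 1-Lipschitz.
- If $z(\vartheta_s)<-q$, each pair has likelihood at most $(1-c)(c+e^{-q})\le1/4+e^{-q}$. Its loss again exceeds $1.28$.
- Otherwise the failing member of $T$ has logit at least $-q+3q$, and so has loss at least $2q$. $\square$

**Lemma A.5.** *If $x\in\mathbb R^m$ satisfies $|\sum_ix_ig_i(\theta)|\le2\varepsilon F(\theta)$ for all $\theta$, then $\|x\|_1\le m/4$.*

*Proof.* Let $\kappa_{s_0,s}=\psi_{s_0,s}(0)-2\psi_{s_0,s}(1)+\psi_{s_0,s}(2)$. By Lemma A.4,
$$|\kappa_{s,s}|\ge q,\qquad|\kappa_{s_0,s}|\le q/(25K)\quad(s\ne s_0),$$
and each query has $F\le1.5qm/K$.

Fix $s_0$ and signs $\xi\in\{\pm1\}^{U_1\cup U_2}$. For $\sigma_1,\sigma_2\in\{\pm1\}$, let $T$ contain those $j\in U_1$ with $\xi_j=\sigma_1$ and those $j'\in U_2$ with $\xi_{j'}=\sigma_2$. Pad $T$ to the required size from $C_{K+1}\setminus(U_1\cup U_2)$, which has at least $n/4$ members. Adding the four values of $\sum_ix_ig_i$ with the signs $\sigma_1\sigma_2$ gives
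$$\Big|\sum_{j,j'}\xi_j\xi_{j'}M^{s_0}_{jj'}\Big|\le\frac{12\varepsilon qm}K,\qquad\text{where }M^{s_0}_{jj'}=\sum_s\kappa_{s_0,s}\,x_{(s,j,j')}.$$

Choose the signs on $U_2$ at random and then those on $U_1$ optimally. Khintchine's inequality gives $\mathbb E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3D}$ for $v\in\mathbb R^D$. Hence
$$\sum_{j,j'}|M^{s_0}_{jj'}|\le12\sqrt{3D}\,\varepsilon qm/K\le0.21qm/K.$$
Sum over $s_0$. By the bounds on $\kappa$, the left-hand sides add up to at least $(q-q/25)\|x\|_1$. Thus $\|x\|_1\le0.21m/0.96<m/4$. $\square$

**Proof of Theorem 3.1 for both models.** For a coreset $\omega$, apply Lemma A.5 to $x=\omega-\mathbf 1$. It shows that at most $m/4$ weights vanish.

If two subsets of the items have the same encoding, their costs differ by at most $2\varepsilon F$ everywhere. By Lemma A.5 they differ in at most $m/4$ items. One encoding therefore serves at most $\sum_{k\le m/4}\binom mk\le2^{0.82m}$ of the $2^m$ subsets. $\square$

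### A.3 Selecting the Items to Keep

Put
$$\Lambda=\lceil\ln(nN_0)\rceil,\qquad\lambda=\lceil C\Lambda^{12}/\varepsilon^2\rceil,\qquad J=\lceil2\Lambda n^{1/3}\rceil.$$
Consider a list of at most $N_0$ items of unit weight, with repetitions allowed. Up to and including Lemma A.12, the quantities $F,\rho_j,r_i$ refer to this list. We assume that at least $\lceil\lambda n^{4/3}\rceil$ of its items have $r_i>0$.

**Step 1.** Keep the $\lceil\lambda n^{4/3}\rceil$ items with the largest $r_i$, and let $r\ge1$ be the smallest of these values. All other items have $r_i\le r$. By Lemma A.1,
$$F(\theta)\ge\Phi_0:=\lambda n^{4/3}r/2\quad\text{for all }\theta.\tag{2}$$

Steps 2 and 3 are run separately for each power of two $w\in[r,n]$. Each run starts from all items not kept in Step 1.

**Step 2.** *Block* $\beta$ consists of the items with $\lfloor k_i/w\rfloor=\beta$. It is *inner* if $2\le\beta\le n/w-2$. It is *live* if it is inner and has at least $\lambda n^{1/3}w$ items. Keep all items of the inner blocks that are not live.

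**Step 3.** For each examinee $j$, run two scans. The *downward scan* visits the live blocks $\beta\le\lfloor\rho_j/w\rfloor$ in decreasing order. In each block it takes $\lambda$ items with $y_{ij}=0$ that no earlier scan for this $w$ has taken, or all such items if there are fewer. It *stops* after the block in which its total reaches $12J\lambda$, if that happens. The *upward scan* does the same with $y_{ij}=1$ and the live blocks $\beta\ge\lfloor\rho_j/w\rfloor$ in increasing order. Keep all items taken. They still count as members of their blocks.

In total we keep $O(\Lambda^2\lambda n^{4/3})$ items. Let $R$ be the set of items not kept.

Fix $w$. Call a triple $(j,y,\beta)$ *near* if the scan of $j$ for answer $y$ took $\lambda$ items in block $\beta$. These items form the *bundle* of the triple. Call the triple *far* if $\beta$ is on the route of that scan, but the scan stopped before reaching it. Bundles are disjoint, and the construction ensures the following.

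> $(\ast)$ Let $i\in R$ lie in a live block $\beta$. If $y_{ij}=0$ and $\beta\le\lfloor\rho_j/w\rfloor$, or if $y_{ij}=1$ and $\beta\ge\lfloor\rho_j/w\rfloor$, then $(j,y_{ij},\beta)$ is near or far.

### A.4 Comparing Items within a Block

Fix $\theta$, a scale $w$ from Step 2, and a power of two $V<2n$ such that
$$\Lambda w\le V\le n^{1/3}w.\tag{3}$$
Every live block then has at least $\lambda V$ items. Let $t_\beta$ be the ability of rank $\beta w$. The *window* of an inner block $\beta$ is the interval $[t_{\beta-1},t_{\beta+2}]$, and $W_\beta$ is its length.

Two items $i,i'$ of one block differ in at most $5w$ answers. Indeed, the sets $\{j:\rho_j>k_i\}$ and $\{j:\rho_j>k_{i'}\}$ are nested, and their sizes are within $w$ of $n-k_i$ and $n-k_{i'}$. They thus differ in at most $3w$ elements, and $r_i+r_{i'}\le2w$. It follows that $|u_i-u_{i'}|\le6w$.

Call a live block *spoiled* if all its items have $u_i\ge w$, and *clean* otherwise. Each item of a spoiled block costs at least $w/2$. Each item of a clean block has $u_i<7w$.

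**Lemma A.6.** *Let item $i$ lie in an inner block $\beta$. Suppose it has a zero at distance $d>0$ above the window or, in the 2PL model, a one at distance $d>0$ below the window. Then $g_i\ge\min\{w/20,\,d/W_\beta\}$, where $d/0=\infty$.*

*Proof.* Suppose a curve has loss less than $w/20$. Then $u_i<w/10$. The window contains the ranks $k_i-w+1,\dots,k_i+w$, and hence at least $w/2$ zeros and $w/2$ ones. So it contains a zero and a one whose losses are at most $0.1$ each.

This zero has a negative logit. This one has a logit of at least $1$, since $c<1/2$. Therefore $aW_\beta\ge1$, and the logit vanishes inside the window. The examinee in the statement has loss at least $ad\ge d/W_\beta$. $\square$

We now assign intervals, called *anchors*, to the live blocks. The only anchor of a clean block is its window. The anchors of a spoiled block $\beta$ are the single points $\theta_j$ with $|\pi_j-\beta w|\le6V$. A curve is *anchored at $A$* if $|z|\le\Lambda$ on $A$ and, in the 3PL model, $c\ge1/n$.

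**Lemma A.7.** *If item $i$ lies in a live block and $g_i<V$, then it has a curve of loss $g_i+O(\Lambda w)$ that is anchored at an anchor of its block.*

*Proof.* Start with a curve of loss less than $\min\{V,g_i+1\}$. Let $[t^-,t^+]$ be the interval on which $|z|\le\Lambda$. This interval determines $z$.

Suppose we move $t^-$ down, keeping $t^+$ and $c$ fixed. Logits below $t^+$ increase, and logits above $t^+$ decrease but remain at least $\Lambda$. By (1), the loss of a zero in the interior of the new interval is at most $\Lambda+2$. Every other loss grows by at most $e^{-\Lambda}\le1/n$. The same holds for moving $t^+$ up, with ones in place of zeros.

In a clean block, enlarge the interval just enough to contain the window. At most $2w+u_i$ zeros lie strictly above $t_{\beta-1}$, and at most $2w+u_i$ ones lie strictly below $t_{\beta+2}$. The loss therefore grows by $O(\Lambda w)$.

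In a spoiled block, let $x$ be the number of examinees with a negative logit. A one with a negative logit has loss more than $1/4$, and so does a zero with a nonnegative logit. Hence $|x-k_i|\le4V$. The abilities of ranks $x$ and $x+1$, of which at least one exists, are therefore anchors. If $[t^-,t^+]$ contains neither, then it contains no ability, and enlarging it to reach one of them costs at most $1$.

Finally, in the 3PL model, raising $c$ to $1/n$ where necessary costs at most $2$. $\square$

Define the *excess* of an answer given at ability $t$ by
$$\operatorname{ex}_A(0,t)=(t-\max A)_+,\qquad\operatorname{ex}_A(1,t)=\begin{cases}(\min A-t)_+&\text{in the 2PL model,}\\0&\text{in the 3PL model.}\end{cases}$$
Let $\Delta_i(A)=\sum_j\operatorname{ex}_A(y_{ij},\theta_j)$. If $\alpha$ is anchored at $A$, then (1) gives
$$|\ell_y(z(t))-a\operatorname{ex}_A(y,t)|\le\Lambda+2.\tag{4}$$
Two items of one block differ in at most $5w$ answers, so they satisfy
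$$L_i(\alpha,\theta)\le L_{i'}(\alpha,\theta)+a\big(\Delta_i(A)-\Delta_{i'}(A)\big)+O(\Lambda w).\tag{5}$$

**Tests.** For each $i\in R$ that lies in a live block and has $g_i<V$, fix a curve and an anchor from Lemma A.7. Group these items by block, by anchor $A$, and by *level* $v=w\lfloor g_i/w\rfloor$. In each nonempty group choose an item $i^*$ that maximizes $\Delta_{i^*}(A)$, and let $a$ be the slope of its curve.

The *test* of the group compares $X_i=a\Delta_i(A)$ with $\tau=a\Delta_{i^*}(A)$, for every item $i\in R$ of the block. Tests have three properties.

- **(T1)** Each item of the group has $X_i\le\tau$.
- **(T2)** Each item of the block has $g_i\le v+(X_i-\tau)+O(\Lambda w)$.
- **(T3)** We have $\tau=O(n\Lambda)$, and $\tau=O(V)$ if the block is clean.

Property (T1) holds by the choice of $i^*$, and (T2) follows from (5). For (T3), inequality (4) bounds $\tau$ by $V+O(\Lambda w)$ plus $\Lambda+2$ for each answer of $i^*$ with positive excess. In a clean block there are at most $u_{i^*}<7w$ such answers.

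### A.5 Bounding the Covering Numbers

We keep the setting of Section A.4 and assume $F(\theta)\le\Phi$. Our aim is a short description of the approximate outcomes of all tests.

Call examinee $j$ *displaced* if a live block lies strictly between $\lfloor\rho_j/w\rfloor$ and $\lfloor\pi_j/w\rfloor$. The next lemma produces the exponent $4/3$.

**Lemma A.8.** *Suppose that $j$ is not displaced and that its downward scan stopped. There is an index $\beta^*$, independent of $\theta$, such that one of the following holds.*

*(a) The items taken by this scan cost at least $\lambda w/20$ in total.*

*(b) For every far triple $(j,0,\beta)$ and every anchor $A$ of block $\beta$,*
$$(1-1/n)\operatorname{ex}_A(0,\theta_j)\le\operatorname{ex}_A(0,t_{\beta^*})\le\operatorname{ex}_A(0,\theta_j).$$

*In the 2PL model, the same holds for the upward scan and answer $1$.*

*Proof.* For $h\in[3J]$, let $\beta_h$ be the block of the $(4h\lambda)$-th item taken. A block supplies at most $\lambda$ items, so $\beta_{h+1}\le\beta_h-4$ and $\beta_1<\lfloor\rho_j/w\rfloor$. In particular there are at least $J$ inner blocks, which gives $w\le n/J\le n^{2/3}$.

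Put $\beta^*=\beta_J+2$ and $d_h=\theta_j-t_{\beta_h+2}$. Since $j$ is not displaced, $\pi_j\ge\beta_1w$. Therefore $0\le d_J\le\dots\le d_{2J}$.

Suppose first that $d_J\le d_{2J}/n$. A far triple has $\beta<\beta_{3J}\le\beta_{2J}-4J$. By (3), the endpoints of its anchors have rank at most $\beta w+6V\le\beta_{2J}w$. Thus $\theta_j-\max A\ge d_{2J}$. Replacing $\theta_j$ by $t_{\beta^*}$ lowers the excess by $d_J$, which proves (b).

Otherwise $d_J>0$, and the $J$ nonnegative numbers $\ln(d_{h+1}/d_h)$ with $J\le h<2J$ sum to less than $\ln n$. At least half of them are at most $2\Lambda/J\le n^{-1/3}$. For these $h$ we have
$$d_{h+1}-d_h\le2n^{-1/3}d_h.$$
The $\lambda$ items taken right after the $(4h\lambda)$-th lie in blocks between $\beta_{h+1}+3$ and $\beta_h$. Their windows are therefore contained in $[t_{\beta_{h+1}+2},t_{\beta_h+2}]$. This interval has length $d_{h+1}-d_h$ and lies at distance $d_h$ below $\theta_j$. By Lemma A.6, the items of the scan cost at least
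$$\frac J2\,\lambda\min\Big\{\frac w{20},\frac{n^{1/3}}2\Big\}\ge\lambda\min\Big\{\frac w{20},\frac{n^{2/3}}2\Big\}=\frac{\lambda w}{20}.$$

For the upward scan, reverse the directions and use $\beta^*=\beta_J-1$ and $d_h=t_{\beta_h-1}-\theta_j$. $\square$

We *mark* examinee $j$ if

1. $j$ is displaced, or
2. $|\pi_j-\beta w|\le6V$ for some spoiled block $\beta$, or
3. $j$ has a near triple in a spoiled block, or
4. alternative (a) of Lemma A.8 holds for a scan of $j$.

**Lemma A.9.** *There are $O(\Phi/(\lambda w))$ marked examinees, and the spoiled blocks have $O(\Phi/(\lambda w))$ anchors in total.*

*Moreover, let $i\in R$ lie in a live block $\beta$ with anchor $A$, and let $j$ be unmarked with $\operatorname{ex}_A(y_{ij},\theta_j)>0$. Then $(j,y_{ij},\beta)$ is far, or it is near and $\beta$ is clean.*

*Proof.* If $j$ is displaced, then $\mathbf 1[\pi_j>k_i]\ne\mathbf 1[\rho_j>k_i]$ for all items of some live block. Hence
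$$2\operatorname{err}_j(\pi_j)\ge\operatorname{err}_j(\pi_j)+\operatorname{err}_j(\rho_j)\ge\lambda V.$$
By Lemma A.1, at most $4\Phi/(\lambda V)$ examinees are displaced.

A spoiled block costs at least $\lambda Vw/2$, and it accounts for at most $13V$ anchors and at most $13V$ marks under rule 2. Under each of rules 3 and 4, the marked examinees own disjoint sets of items of cost at least $\lambda w/20$ each. This proves the counts.

For the last claim let $y_{ij}=0$, the other case being symmetric. Then $\theta_j>\max A$, which implies $\pi_j\ge(\beta+1)w$. In a spoiled block this implication uses rule 2. Since $j$ is not displaced, $\lfloor\rho_j/w\rfloor\ge\beta$. Now apply $(\ast)$ and rule 3. $\square$

We can now bound the covering numbers at all scales.

**Lemma A.10.** *Let $V\in[1,2n)$ and $w\in[1/N_0,V]$ be integer powers of two, let $\Phi\ge\Phi_0$, and put $E=V\Phi/(\lambda w^2)$. The set*
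$$\big\{(\min\{g_i(\theta),V\})_{i\in R}:F(\theta)\le\Phi\big\}$$
*can be covered by $\exp(O(\Lambda^2E))$ balls of $\ell_\infty$-radius $O(\Lambda w)$.*

*Proof.* If $\Lambda w>V$, one ball suffices. If $w<r$ or $w<Vn^{-1/3}$, then $\Phi\ge\Phi_0$ gives $E\ge n/4$, and Lemma A.2 with $\eta=1/N_0$ applies. We may therefore assume $w\ge r$ and (3).

Fix $\theta$ with $F(\theta)\le\Phi$. There are $V/w$ levels and at most $n/w$ clean blocks. By Lemma A.9 and (2), there are $O(E)$ tests and $O(E)$ marked examinees.

*Thinning the near triples.* Put $\gamma=w^2/V$. Consider a near triple $(j,y,\beta)$ with $j$ unmarked and $\beta$ clean. Let $d=\operatorname{ex}_A(y,\theta_j)$, where $A$ is the window, and let $x^*=2\Lambda d/W_\beta$, with $x^*=0$ if $d=0$. Every test of this block has $aW_\beta\le2\Lambda$, so $ad\le x^*$.

Discard the triple if $x^*\le1/n$. Otherwise let $\nu=\max\{1,\lfloor\gamma/x^*\rfloor\}\le n^2$. Independently of the other triples, *retain* it with probability $1/\nu$ and give it multiplicity $\nu$.

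We have $1/\nu\le\min\{1,2x^*/\gamma\}$. By Lemma A.6, each item in the bundle of the triple costs at least
$$\min\{w/20,\,x^*/(2\Lambda)\}\ge\gamma/(20\Lambda\nu).$$
Bundles are disjoint, so the expected number of retained triples is at most $20\Lambda\Phi/(\lambda\gamma)=20\Lambda E$.

*Approximate tests.* Consider a test with block $\beta$, anchor $A$ and slope $a$, and an item $i\in R$ of this block. Define $\hat X_i$ by modifying the terms $a\operatorname{ex}_A(y_{ij},\theta_j)$ of $X_i$ as follows.

- If $j$ is marked, leave the term unchanged.
- If $j$ is unmarked and $(j,y_{ij},\beta)$ is far, replace $\theta_j$ by $t_{\beta^*}$ from Lemma A.8.
- If $(j,y_{ij},\beta)$ is retained, multiply the term by $\nu$.
- In all other cases, drop the term.

In the 3PL model, the terms with $y_{ij}=1$ simply remain zero. Finally, round each term down to a multiple of $1/n$.

By Lemma A.9, every positive term belongs to a marked examinee, a far triple, or a triple considered in the thinning. The replacements cause an error of at most $X_i/n$, by Lemma A.8(b). Discarding and rounding cause an error of at most $2$.

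The random terms are those with $\nu>1$. They are unbiased and at most $\gamma$ each, and their total variance is at most $\gamma X_i$. There are $e^{O(\Lambda)}$ pairs of an item and a test. By the inequalities of Bernstein and Markov, some outcome retains $O(\Lambda E)$ triples and has sampling error $O(\sqrt{\Lambda\gamma X_i}+\Lambda\gamma)$ for all pairs. For this outcome,
$$|\hat X_i-X_i|\le\frac{X_i}n+2+O\Big(\Lambda w\big(1+\sqrt{X_i/V}\big)\Big),\tag{6}$$
and the last term is absent in spoiled blocks.

Put $\hat\tau=\lceil\tau+C\Lambda w\rceil$, and say that $i$ *passes* the test if $\hat X_i\le\hat\tau$. By (6) and (T3), every item with $X_i\le\tau$ passes. Conversely, suppose that $i$ passes. Then (3), (6) and (T3) give $X_i=O(V)$ in a clean block and $X_i=O(n\Lambda)$ in a spoiled block. Substituting this into (6) yields $X_i\le\tau+O(\Lambda w)$.

Let $\hat g_i$ be the smallest level of a test that $i$ passes, or $V$ if there is none. By (T1) and (T2),
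$$\hat g_i\le\min\{g_i,V\}\le\hat g_i+O(\Lambda w).$$
An item of $R$ outside the live blocks lies in a block that is not inner, so $\min\{k_i,n-k_i\}\le2w$. By Lemma A.1 it satisfies the same inequalities with $\hat g_i=0$.

*Counting.* Let the vector $x$ collect all $t_\beta$, the abilities of the marked examinees and of those in retained triples, and the number $1/a$ for each test. Its dimension is $O(\Lambda E)$ and also at most $n^{O(1)}$. We record

- the marked examinees, and the retained triples with their multiplicities,
- for each test its block, its level, $\hat\tau$, and the coordinates of $x$ that hold the endpoints of its anchor,
- the $P$-type of $x$, for a sufficiently large $P=e^{O(\Lambda)}$.

There are $\exp(O(\Lambda^2E))$ possible records.

The far triples and the indices $\beta^*$ do not depend on $\theta$. The record therefore identifies each term of $\hat X_i$, before rounding, as $\nu a(x_1-x_2)_+$ for two coordinates $x_1,x_2$ of $x$, where possibly $\nu=1$. For $1\le k\le n\hat\tau+1$, this term is at least $k/n$ exactly when
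$$n\nu(x_1-x_2)-k\cdot(1/a)\ge0,$$
which is read off the type. So the record determines which items pass which tests, and hence determines $\hat g$. $\square$

### A.6 Putting Everything Together

Let $(\sigma_i)_{i\in R}$ be independent uniform signs.

**Lemma A.11.** *For every $\Phi\ge\Phi_0$,*
$$\mathbb E\sup_{F(\theta)\le\Phi}\Big|\sum_{i\in R}\sigma_ig_i(\theta)\Big|=O(\Lambda^4\Phi/\sqrt\lambda).$$

*Proof.* Write $g_i=\sum_Vg_i^V$, where $V$ runs over the powers of two in $[1,2n)$ and
$$g_i^1=\min\{g_i,1\},\qquad g_i^V=\min\{g_i,V\}-\min\{g_i,V/2\}\quad(V\ge2).$$
Fix $V$, and let $\mathcal H$ be the set of vectors $(g^V_i(\theta))_{i\in R}$ with $F(\theta)\le\Phi$. Each has at most $2\Phi/V$ nonzero entries. For $V=1$ this uses Lemma A.1(i).

The number $g_i^V$ is a 1-Lipschitz function of $\min\{g_i,V\}$. For each power of two $w\in[1/N_0,V]$, Lemma A.10 therefore gives a net inside $\mathcal H$ with $\ell_\infty$-radius $O(\Lambda w)$ and size $\exp(O(\Lambda^2E))$, where $E\ge1/4$.

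Link each vector of $\mathcal H$ to zero through its nearest points in these nets. A link at scale $w$ has Euclidean norm $O(\Lambda w\sqrt{\Phi/V})$, and there are $\exp(O(\Lambda^2E))$ such links. For $M$ vectors $x$ of norm at most $B$, we have $\mathbb E\max_x|\langle\sigma,x\rangle|\le B\sqrt{2\ln(2M)}$. Scale $w$ thus contributes
$$O\Big(\Lambda w\sqrt{\Phi/V}\cdot\Lambda\sqrt{V\Phi/(\lambda w^2)}\Big)=O(\Lambda^2\Phi/\sqrt\lambda).$$
The remainder after the finest scale has $\ell_1$-norm $O(\Lambda)$, which obeys the same bound. Summing over $O(\Lambda)$ values of $w$ and $O(\Lambda)$ values of $V$ proves the claim. $\square$

**Lemma A.12.** $\ \mathbb E\sup_\theta\big|\sum_{i\in R}\sigma_ig_i(\theta)\big|/F(\theta)=O(\Lambda^5/\sqrt\lambda)$.

*Proof.* We have $1/2\le\Phi_0\le F\le nN_0$. Apply Lemma A.11 to each of the $O(\Lambda)$ dyadic ranges of $F$. $\square$

**Proof of Theorem 3.2 for both models.** If $m\le n$, return the input. If $m>N_0$, apply Lemma A.3, move the at most $n+1$ merged items to the output, and call the sampled items *active*. Otherwise all items are active. The active items always share one weight.

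Run at most $\lceil\log_2(100N_0)\rceil=O(\Lambda)$ rounds of the following form.

1. Compute the reference ranks of the active list.
2. If fewer than $\lceil\lambda n^{4/3}\rceil$ active items have $r_i>0$, merge identical items, move all active items to the output, and finish.
3. Otherwise move the items kept by Section A.3 to the output with their current weight. Independently for each item of $R$, delete it or double its weight, each with probability $1/2$.

With probability at least $0.99$, no active item survives all rounds. The output has size
$$O(\Lambda^3\lambda n^{4/3})=O(n^{4/3}\Lambda^{15}/\varepsilon^2).$$

Consider the weighted cost of the output and the active items together. It is at least the weighted cost of the active items. By Lemma A.12, round $t$ therefore multiplies it by a factor in $[1-\delta_t,1+\delta_t]$ for all $\theta$, where $\delta_t$ has expectation $O(\Lambda^5/\sqrt\lambda)$ given the earlier rounds. By the choice of $\lambda$ and Markov's inequality, $\sum_t\delta_t\le\varepsilon/4$ with probability at least $0.9$. Together with Lemma A.3, the total distortion lies in $[1-\varepsilon,1+\varepsilon]$ with probability at least $2/3$.

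After the items are sorted by $k_i$, each reference rank is found by prefix sums in time $O(m+n)$. Each scan also takes time $O(m+n)$. There are $O(\Lambda)$ rounds, $O(\Lambda)$ scales per round and $2n$ scans per scale, so the total time is $O(mn\Lambda^2)$.

Together with Section A.2, this also proves Theorem 3.3. $\square$
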